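# TOP-K SELECTION UNDER ADDITIVE NOISE: A SHARP CEILING ON THE GAIN OVER SORTING FOR ALL EXCHANGEABLE PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A committee that must pick $K$ of $n$ candidates can sort their noisy scores, or it can select by posterior mean or posterior top-$K$ probability. We bound what this choice is worth in expected overlap with the latent top $K$, averaged over the data. We assume exchangeable qualities and additive noise that is independent of them and has a locally Lipschitz joint density. The noise may be dependent, heterogeneous and non-Gaussian.

Our main theorem shows that no rule gains more than $\mathfrak D+\min\{1,\mathfrak D\}$ candidates over sorting, even if it is told the unordered list of true qualities. Here $\mathfrak D$ is an explicit functional of the noise alone, and its leading constant is optimal. Under second-moment conditions, $\mathfrak D\le n(\mathrm{eff}^{-1/2}-1)$, where $\mathrm{eff}$ is the average Cramér–Rao efficiency of the scores.

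Under further moment conditions, we bound the gain of posterior Top-K over posterior-mean ranking uniformly in the prior. For Gaussian noise with covariance $\Sigma$, both gains are $O\big(\sqrt{\operatorname{tr}\Sigma\,\operatorname{tr}\Sigma^{-1}}-n\big)$. For Gaussian noise of heterogeneity $\eta$ and $K\le n/2$, both are also $O(\eta^2K\log^{3/2}(n/K))$, and the exponent $3/2$ cannot be lowered.

## 1 INTRODUCTION

Selection with a fixed number of places starts from scores $Y_k=q_k+\varepsilon_k$ for $n$ candidates, and aims to recover the $K$ largest latent qualities $q_k$. *Sorting* takes the $K$ largest scores. *Posterior-mean ranking* takes the $K$ largest posterior means. *Posterior Top-K* takes the $K$ candidates most likely to be in the latent top $K$, and is the Bayes rule for expected overlap.

Anonymous (2026) compare the last two rules under a fitted posterior and find small or zero gains in two datasets. They stress that their conclusions depend on the fitted model. This leaves open whether a different distribution of qualities, or a better procedure, could have produced a large gain. We consider three questions.

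- **Q1, ceiling:** how much can any rule gain over sorting, whatever the qualities are?
- **Q2, posterior mean:** is the gap between the two posterior rules small for every prior?
- **Q3, sharpness:** are the resulting bounds attained?

Our central finding is that the noise alone limits the value of modeling. Suppose the qualities are exchangeable, as they are when any fixed pool is assigned at random to the slots of a review design. Suppose also that the noise is independent of them and has a locally Lipschitz density, with finite mean squared error and Fisher information. Then

$$\text{gain of any rule over sorting}\ \le\ 1+n\Big(\sqrt{\text{average MSE}\times\text{average Fisher information}}-1\Big).$$

The bracket is the slack in the coordinatewise Cramér–Rao inequality. For Gaussian noise it is quadratic in small departures from equal variances and from independence. Quadratic regret bounds usually rest on a margin condition that limits near-ties between posterior probabilities. We need no such condition.

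There are three contributions, all under the assumptions of Section 3.

**(1) A ceiling for all rules.** We prove a finite-sample stability version of the Bahadur–Goodman theorem for location models (Section 4.1).

**(2) Posterior mean.** We bound the gain of posterior Top-K over posterior-mean ranking for every exchangeable prior with a finite mean, given sixth moments for the noise and its score. For Gaussian noise we also give a bound that scales with the capacity (Section 4.2).

**(3) Sharpness.** The leading constant of the ceiling and the logarithmic exponent of the capacity bound are optimal. At a fixed selected fraction other than $1/2$, the Cramér–Rao bound has the right order, up to $O(\sqrt n)$, for every well-conditioned Gaussian design (Section 4.3).

## 2 Related Work

### 2.1 Optimality of sorting

Bahadur (1950), Bahadur & Goodman (1952), Lehmann (1966) and Eaton (1967) showed that sorting is the best permutation-invariant rule in symmetric models with a monotone likelihood ratio property. In particular, it is Bayes for every exchangeable prior when the noise is iid and log-concave. Our proofs start from their device of transposing two qualities. We then join the two configurations by a path on which the failure of symmetry can be charged to one coordinate at a time. Our benchmark, which knows the unordered qualities, is the permutation oracle studied by Weinstein (2021).

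### 2.2 Heterogeneous precision

Gupta & Miescke (1986) study selection of the largest normal mean under unequal variances. Azizzadenesheli et al. (2023) show that sorting can be arbitrarily poor for expected reward under strong heterogeneity. Henderson & Newton (2016) and Gu & Koenker (2023) derive posterior tail rules for population versions of the overlap objective.

Anonymous (2026) prove equivalence of the two posterior rules under exchangeable posterior residuals, and factor their gap into disagreement mass and depth. We use their leave-one-out boundary in the upper bounds and their factorization in the lower bounds. We know of no earlier regret bound for sorting that is controlled by the noise alone and covers dependent, non-Gaussian noise.

### 2.3 Quadratic regret and monotone scores

Margin conditions turn first-order errors into higher-order regret in classification (Audibert & Tsybakov, 2007). Coey & Hung (2022) obtain such a squaring for the error in an estimated prior when the objective is total value. Our deficit is an optimized Fenchel–Young loss (Blondel et al., 2020) between the noise and its score. It is related in spirit to the projection of a score onto monotone functions in Feng et al. (2024), who use a different loss for a regression problem.

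## 3 Problem Setup

**Qualities.** Let $1\le K<n$. The ordered qualities $\theta_1\ge\dots\ge\theta_n$ are fixed or random. An independent uniform permutation $\pi$ assigns them to candidates, so that $q_k=\theta_{\pi(k)}$. The target set is $T=\{k:\pi(k)\le K\}$, and $h_k=\mathbf 1\{k\in T\}$. This describes every exchangeable prior, with ties broken at random.

**Data.** We observe $D=(Y,Z)$, where $Y=q+\varepsilon$ and $Z$ is optional side information. The pair $(\varepsilon,Z)$ is independent of $(\theta,\pi)$. Given $Z$, the noise has a locally Lipschitz density $f(\cdot\mid Z)$ on $\mathbb R^n$. Its scores are

$$\psi_k=-\partial_k\log f(\varepsilon\mid Z),$$

set to zero where undefined. Thus $\mathbb E\psi_k^2$ is the Fisher information about $q_k$ when the other qualities are known. By *Gaussian noise* we mean $\varepsilon\sim N(0,\Sigma)$ with $\Sigma$ invertible and no side information. In that case $\psi=\Sigma^{-1}\varepsilon$.

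Side information lets a rule use all individual ratings $y_{kl}=q_k+e_{kl}$. Take $Y$ to be any translation-equivariant estimate of $q$, such as the average ratings, and take $Z=(y_{kl}-Y_k)$.

**Rules.** Put $m_k=\mathbb E[q_k\mid D]$ and $p_k=\mathbb E[h_k\mid D]$. The three rosters are

$$A_Y=\mathrm{TopK}(Y),\qquad A_{\rm mean}=\mathrm{TopK}(m),\qquad A_p=\mathrm{TopK}(p).$$

Whenever $A_{\rm mean}$ appears, we assume $\mathbb E|q_k|<\infty$. With $R(A)=\mathbb E|A\cap T|$, we study

$$\Gamma=\sup_A R(A)-R(A_Y),\qquad \bar\Delta=R(A_p)-R(A_{\rm mean}).$$

The supremum runs over all size-$K$ rosters that may depend on $D$, on $\theta$ and on independent randomization. In particular, $R(A_p)-R(A_Y)\le\Gamma$. The quantity $\bar\Delta$ is the expectation of the conditional gain $\Delta_D$ of Anonymous (2026).

## 4 Theory: Ceiling, Posterior Mean and Sharpness

### 4.1 A Ceiling for All Rules

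For a convex $V:\mathbb R\to\mathbb R$ with conjugate $V^*$, the Fenchel–Young gap

$$G_V(x,\psi)=V(x)+V^*(\psi)-x\psi$$

is nonnegative and vanishes when $\psi=V'(x)$. Define the *deficit* of the noise by

$$\mathfrak D=\inf_V\sum_{k=1}^n\mathbb E\,G_V(\varepsilon_k,\psi_k).$$

It measures how far the scores are from being one common increasing function of the individual errors.

**Theorem 1 (Ceiling on the gain over sorting).** *In the setting of Section 3, for all $n$, $K$ and all exchangeable priors,*

$$\Gamma\le\mathfrak D+\min\{1,\mathfrak D\}.$$

For iid noise with a positive log-concave density $e^{-V}$, the deficit is zero and we recover the classical optimality of sorting. The proof is in Appendix A.2.

**Corollary 1 (Closed form and Cramér–Rao bound).** *Suppose all $\varepsilon_k$ and $\psi_k$ are square integrable. Let $Q_\varepsilon$ and $Q_\psi$ be the quantile functions of $\varepsilon_I$ and $\psi_I$ for an independent uniform index $I$. Then*

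$$\mathfrak D=n\Big(\int_0^1Q_\varepsilon Q_\psi-1\Big)\ \le\ \mathfrak S:=\Big(\sum_k\mathbb E\varepsilon_k^2\,\sum_k\mathbb E\psi_k^2\Big)^{1/2}-n .$$

*For Gaussian noise, $\mathfrak S=\sqrt{\operatorname{tr}\Sigma\,\operatorname{tr}\Sigma^{-1}}-n$.*

Equivalently, $\mathfrak S=n(\mathrm{eff}^{-1/2}-1)$, where $1/\mathrm{eff}$ is the average mean squared error times the average Fisher information.

**Corollary 2 (Full rankings).** *Let $a,b:\{1,\dots,n\}\to[0,1]$ be nonincreasing, and score a ranking by $\sum_k a(\text{position of }k)\,b(\pi(k))$. No ranking based on $(D,\theta)$ exceeds the expected score of sorting by more than $\mathfrak D+\min\{1,\mathfrak D\}$.*

### 4.2 Posterior Mean

Theorem 1 does not by itself bound $\bar\Delta$, because the posterior mean optimizes a different objective and can have less overlap than sorting. That loss can also be charged to the noise. Write $\|X\|_6=(\mathbb EX^6)^{1/6}$.

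**Theorem 2 (Gain over the posterior mean).** *Suppose all $\varepsilon_k$ and $\psi_k$ have finite sixth moments. For every exchangeable prior with a finite mean and every $\sigma>0$,*

$$\bar\Delta\le300\sum_{k=1}^n\|\sigma\psi_k-\varepsilon_k/\sigma\|_6^2 .$$

*In particular, $\bar\Delta\le1500\,\mathfrak S$ for Gaussian noise with any invertible covariance.*

These bounds do not involve $K$. The next one is stronger when few candidates are selected.

**Theorem 3 (Dependence on capacity).** *Let the noise be Gaussian, and suppose that for some $\sigma>0$*

$$\Sigma_{kk}/\sigma^2+\sigma^2(\Sigma^{-1})_{kk}-2\le\eta^2\qquad\text{for all }k.$$

*Put $K_*=\min\{K,n-K\}$. There is an absolute constant $C$ such that, for every exchangeable prior with a finite mean,*

$$\max\{\Gamma,\bar\Delta\}\le C\eta^2K_*\log^{3/2}(n/K_*).$$

For independent errors with standard deviations $\sigma_k$, the hypothesis reads $|\sigma_k/\sigma-\sigma/\sigma_k|\le\eta$. Thus the smallness of the gain under weak heterogeneity does not depend on a Gaussian prior.

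### 4.3 Sharpness

**Theorem 4 (Matching lower bounds).** *Let $K=\lfloor\alpha n\rfloor$.*

(a) Leading constant. *For every $c<1$ there are an $\alpha$, an iid two-point prior and independent errors of two types such that $\liminf_n\Gamma/n>0$ and $\Gamma\ge c\,\mathfrak D$ for all large $n$.*

(b) Every well-conditioned Gaussian design. *Fix $\alpha\in(0,1)\setminus\{1/2\}$ and $L\ge1$. There are constants $c,C>0$ and an iid Gaussian prior, depending only on $(\alpha,L)$, such that all Gaussian noise with $I\preceq\Sigma\preceq LI$ satisfies*

$$R(A_p)-R(A_Y)\ge c\,\mathfrak S-C\sqrt n .$$

*If $\Sigma$ is diagonal, the same lower bound holds for $\bar\Delta$.*

(c) Logarithmic factor. *For every sufficiently small $\alpha$ there is an iid three-point prior such that, for independent Gaussian errors with variances alternating between $1+\zeta$ and $1-\zeta$,*

$$\liminf_{\zeta\to0}\ \liminf_{n\to\infty}\ \frac{\min\{\Gamma,\bar\Delta\}}{\zeta^2K}\ge c\log^{3/2}(1/\alpha).$$

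*Here $c>0$ is absolute, and Theorem 3 applies with $\eta\sim\zeta$.*

Part (b) and Corollary 1 give a characterization. Consider uniformly well-conditioned Gaussian designs and a fixed $\alpha\ne1/2$. Sorting has regret $o(n)$ uniformly over exchangeable priors if and only if its Cramér–Rao efficiency tends to one. For diagonal $\Sigma$, Theorem 2 gives the same characterization for posterior-mean ranking.

## 5 Two Review Designs

### 5.1 Unequal Review Counts

Suppose candidate $k$ receives $n_k$ independent Gaussian ratings of common variance, and let $Y_k$ be their average. The arithmetic–geometric mean inequality gives

$$\mathfrak S\le\sum_k\frac{(n_k-4)^2}{8n_k}.$$

For ICLR 2026, Anonymous (2026) report $n=19{,}474$ and $2\le n_k\le9$. Their fitted posterior scales $s(n_k)$, where $s(r)=(1/0.624+r/2.845)^{-1/2}$, have mean $0.5808$ and standard deviation $0.01723$. We use these figures only to recover the dispersion of the counts. They give $\sum_k(s(n_k)-s(4))^2\le6.2$. Direct evaluation gives $(r-4)^2/(8r)\le38(s(r)-s(4))^2$ for $r=2,\dots,9$. Hence $\Gamma\le237$.

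Under that noise model, with qualities exchangeable given the counts, no procedure improves on sorting the average ratings by more than $4.5\%$ of the $5{,}353$ places. The bound may be conservative, but it holds for every distribution of paper quality.

### 5.2 Reviewer Effects

Let reviewer effects be iid $N(0,v_b)$ and rating errors iid $N(0,v_e)$. Suppose each candidate has $r$ reviewers, each reviewer rates $d\ge2$ candidates, and no two candidates share more than one reviewer.

The generalized least-squares estimate $Y$ is sufficient. Its precision matrix is proportional to $I-\beta N$, where $N$ is the adjacency matrix for sharing a reviewer and

$$\beta r(d-1)=\vartheta:=\frac{(d-1)v_b}{v_e+(d-1)v_b}.$$

We have $\operatorname{tr}N=0$, $\operatorname{tr}N^2=nr(d-1)$ and $\|\beta N\|\le\vartheta$. Therefore

$$\operatorname{tr}(I-\beta N)^{-1}\le n+\frac{\beta^2nr(d-1)}{1-\vartheta}\le n\Big(1+\frac{v_b}{rv_e}\Big),\qquad\text{so}\qquad \Gamma\le1+\frac{nv_b}{2rv_e}.$$

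## 6 Limitations

Our bounds average over the data and do not control the gain for each realized dataset. They require additive noise that is independent of the qualities. This excludes designs that assign extra reviews on the basis of earlier scores, and the density assumption excludes discrete ratings.

The deficit is an upper bound in general, and we prove converses only in the settings of Theorem 4. The posterior mean in Theorems 2 and 3 uses the true prior. We have not optimized their numerical constants or the sixth-moment condition.

## 7 Conclusion

With exchangeable qualities and regular additive noise, the value of replacing sorting by any other rule is bounded by a quantity that can be computed from the noise model before any scores are seen. Under moment conditions, the same is true of the gap between the two posterior rules. A gain of order $n$ over sorting therefore requires scores whose Cramér–Rao efficiency stays away from one.

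## A PROOFS OF THE UPPER BOUNDS

### A.1 The Exchange Path

Fix $Z$, $\theta$, any external randomization, and a score vector $y$ with distinct coordinates. Write $f$ for $f(\cdot\mid Z)$ and $\operatorname{Av}$ for the average over $\pi$.

Given a roster $A$, match $A_Y\setminus A$ with $A\setminus A_Y$ in index order. This produces disjoint pairs $(i,j)$ with $i\in A_Y$ and $j\notin A_Y$, which do not depend on $\pi$. Let $\gamma=y_i-y_j>0$. Let $\tau_k$ be the $K$th largest score other than $y_k$, and put $g_k=|y_k-\tau_k|$. For both members of a pair, $\tau_k\in[y_j,y_i]$, so $g_k\le\gamma$.

For a given pair, call $\pi$ *inverted* if $\pi(j)<\pi(i)$. Let $\pi'$ and $q'$ be obtained by exchanging entries $i$ and $j$. For inverted $\pi$, put

$$v=q_i\le u=q_j,\qquad d=u-v,\qquad f_-=f(y-q),\qquad f_+=f(y-q').$$

**Lemma 1.** *Let $V:\mathbb R\to\mathbb R$ be convex, let $y^*\in\mathbb R$, and put $a_k=y_k-y^*$. There is a unit-speed path $\tilde q$ from $q$ to $q'$ with two legs of length $d$. On one leg only $\tilde q_i$ moves, upward. On the other only $\tilde q_j$ moves, downward.*

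*There is also a Lipschitz function $W\ge0$ along the path with $W(0)=f_-$ and $W(2d)=f_+$. Write $x=y-\tilde q$. On the leg where coordinate $k$ moves:*

1. *$x_{-k}$ equals $(y-q)_{-k}$ or $(y-q')_{-k}$;*
2. *$W=f(x)\exp\big\{V(y^*-\tilde q_k)-\max[V(y^*-u),V(y^*-v)]\big\}\le f(x)$;*
3. *$W'=\pm\{\psi_k(x)-V'(x_k-a_k)\}W$ almost everywhere, with $+$ for $k=i$ and $-$ for $k=j$.*

*Proof.* Let $c\in\{u,v\}$ minimize $V(y^*-c)$. Move $(\tilde q_i,\tilde q_j)$ from $(v,u)$ to $(c,c)$ and then to $(u,v)$. Each leg has $q$ or $q'$ as an endpoint, which gives property 1. Define

$$W=f(y-\tilde q)\exp\{V(y^*-\tilde q_i)+V(y^*-\tilde q_j)-V(y^*-u)-V(y^*-v)\}.$$

The exponential factor equals one at both ends of the path. On each leg the resting coordinate equals $c$, which gives the formula in property 2. The inequality there follows from convexity, since $\tilde q_k\in[v,u]$. Differentiating and using $y^*-\tilde q_k=x_k-a_k$ gives property 3. □

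We will sum over paths as follows. Suppose the contribution of each leg is at most $\Lambda_k(x_{-k},y)\ge0$, where the function $\Lambda_k$ depends only on the moving index $k$. The pairs are disjoint, and for each pair the sets $\{\pi,\pi'\}$ partition the permutations. Property 1 therefore gives

$$\sum_{\text{pairs}}\frac1{n!}\sum_{\pi\text{ inverted}}\ \sum_{\text{legs}}\Lambda_k(x_{-k},y)\ \le\ \sum_{k=1}^n\operatorname{Av}\Lambda_k\big((y-q)_{-k},y\big).\tag{1}$$

The right side does not depend on the roster or the matching.

### A.2 The Ceiling

*Proof of Theorem 1.* Fix a convex $V$. For inverted $\pi$, let $H=h_j-h_i\in\{0,1\}$. Pairing $\pi$ with $\pi'$ shows that the conditional gain of $A$ over $A_Y$ is

$$\int\sum_{\text{pairs}}\frac1{n!}\sum_{\pi\text{ inverted}}H\,(f_--f_+)\,dy.\tag{2}$$

Let $y^*$ be the midpoint of the $K$th and $(K+1)$st largest scores, so that $a_i>0>a_j$. We have $f_--f_+=-\int W'$. By Lemma 1, the leg on which $k$ moves contributes at most

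$$\Lambda_k(x_{-k},a_k)=\int_{\mathbb R}\Big[\operatorname{sgn}(a_k)\{V'(x_k-a_k)-\psi_k(x)\}\Big]_+f(x)\,dx_k .$$

For real $x$ and $\psi$, the function $a\mapsto V(x)-V(x-a)-\psi a$ is concave, vanishes at zero, and has derivative $V'(x-a)-\psi$. Hence

$$\int_{\mathbb R}\big[\operatorname{sgn}(a)\{V'(x-a)-\psi\}\big]_+da=\sup_a\{V(x)-V(x-a)-\psi a\}=G_V(x,\psi).\tag{3}$$

For fixed $y_{-k}$, the map $y_k\mapsto a_k$ is continuous and piecewise linear. Its slope is $1/2$ when $k$ is one of the two candidates defining $y^*$, and $1$ otherwise. By (3) and Tonelli's theorem,

$$\int\Lambda_k(x_{-k},a_k)\,dy_k\le2\int G_V(x_k,\psi_k(x))\,f(x)\,dx_k .$$

Apply (1) to (2), then integrate over $y_k$ and $y_{-k}$. Averaging over the conditioned variables gives $\Gamma\le2\sum_k\mathbb E\,G_V(\varepsilon_k,\psi_k)$.

For the second bound, let $y^*$ be the $K$th largest score. Discard the pair, if any, that contains the candidate with this score, at a cost of at most one. All remaining pairs have $a_i>0>a_j$.

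The map $y_k\mapsto a_k$ is now nondecreasing, with slope one wherever $a_k\ne0$, and $\Lambda_k(x_{-k},0)=0$. The same calculation gives $\Gamma\le1+\sum_k\mathbb E\,G_V(\varepsilon_k,\psi_k)$. Taking the infimum over $V$ in both bounds proves the theorem. □

*Proof of Corollary 1.* Integration by parts gives $\mathbb E\varepsilon_k\psi_k=1$, so

$$\mathfrak D/n=\inf_V\{\mathbb EV(\varepsilon_I)+\mathbb EV^*(\psi_I)\}-1 .$$

The expression in braces depends only on the two marginal laws. Evaluating it under their monotone coupling shows that it is at least $\int Q_\varepsilon Q_\psi$.

That coupling is optimal for quadratic cost, so it is supported on the subdifferential of a proper lower semicontinuous convex function $V_0$ (Villani, 2003, Theorems 2.12 and 2.18). This function attains the lower bound but may take infinite values. Its Moreau envelopes $V_\delta$ are finite and satisfy $V_\delta\le V_0$ and $V_\delta^*(\psi)=V_0^*(\psi)+\delta\psi^2/2$. Letting $\delta\downarrow0$ proves the identity.

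For $V(x)=x^2/(2\sigma^2)$ we have $G_V(x,\psi)=(\sigma\psi-x/\sigma)^2/2$. Expanding the square gives

$$2\mathfrak D\le\min_{\sigma>0}\sum_k\mathbb E(\sigma\psi_k-\varepsilon_k/\sigma)^2=2\mathfrak S.\tag{4}$$

For Gaussian noise, $\psi$ has covariance $\Sigma^{-1}$. □

*Proof of Corollary 2.* The proof of Theorem 1 uses the target only through $H\in\{0,1\}$. It therefore applies to any target $\{k:\pi(k)\le K'\}$. Up to a constant, the ranking score is a combination of overlaps between its first $K$ positions and such targets. The weights $(a(K)-a(K+1))(b(K')-b(K'+1))$ are nonnegative and sum to at most one. □

### A.3 The Posterior Mean

*Proof of Theorem 2.* Rescale so that $\sigma=1$, and put $r_k=\psi_k-\varepsilon_k$. Take any numbers $b_k>\|r_k\|_6$. Theorem 1 with $V(x)=x^2/2$ gives $\Gamma\le\sum_kb_k^2$. It remains to bound $R(A_Y)-R(A_{\rm mean})$.

Form the pairs for $A=A_{\rm mean}$. Discard each pair that contains an index with $b_k>1$, at a cost of at most $1\le b_k^2$. For the remaining indices, integration by parts gives $\mathbb E\varepsilon_k^6=5\mathbb E\varepsilon_k^4-\mathbb E\varepsilon_k^5r_k$. Hölder's inequality yields $\|\varepsilon_k\|_6^2\le5+\|\varepsilon_k\|_6$. Hence $\|\varepsilon_k\|_6\le3$ and $\mathbb E|\psi_k|\le4$.

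**A multiplier for each pair.** Put $b=\max\{b_i,b_j\}$ and $\kappa=1+(\gamma/b)^3$. Since $m_i\le m_j$,

$$p_i-p_j\le(p_i-p_j)-\kappa(m_i-m_j).$$

Multiplied by the density of $Y$ given $Z$, the right side becomes, for almost every $y$, the expectation over $\theta$ of

$$\frac1{n!}\sum_{\pi\text{ inverted}}(H-\kappa d)(f_+-f_-).$$

Apply Lemma 1 with $V(x)=x^2/2$ and $y^*=(y_i+y_j)/2$. On both legs, $W'=(\gamma/2\pm r_k)W$, where $r_k=\psi_k(x)-x_k$. Put

$$X=\int_0^{2d}(|r_k|-\gamma/2)_+W\,d\ell ,$$

with $k$ the moving index. Integrating $-W'$ and $(e^{-\gamma\ell}W)'$ gives, respectively,

$$f_--f_+\le X,\qquad e^{-2\gamma d}f_+-f_-\le X .$$

The second inequality implies $f_+-f_-\le2\gamma df_++X$. If $f_+\ge f_-$, the summand is positive only when $d<1/\kappa$. If $f_+<f_-$, it is at most $\kappa dX$. In both cases,

$$(H-\kappa d)(f_+-f_-)\le\frac{2\gamma}{\kappa}f_++\kappa(1+d)X.\tag{5}$$

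**The first term of (5).** Since $t/(1+t^3)\le2/(1+t^2)$ for $t\ge0$, and $g_k\le\gamma$,

$$\frac{2\gamma}\kappa\le\sum_{k\in\{i,j\}}\frac{4b_k}{1+(g_k/b_k)^2}.$$

The $k$th summand has integral $4\pi b_k^2$ over $y_k$. Also $\sup_{x_k}f\le\frac12\int|\partial_kf|\,dx_k$. Index $k$ therefore contributes at most $2\pi b_k^2\,\mathbb E|\psi_k|\le8\pi b_k^2$.

**The second term of (5).** Let $a=|y^*-\tilde q_k|$ and $c=\max\{|y^*-u|,|y^*-v|\}$. Then $a\le c$, $d\le2c$ and $ce^{(a^2-c^2)/2}\le\max\{1,a\}$. Property 2 of Lemma 1 gives

$$(1+d)W\le3(1+a)f(x).$$

Where the integrand of $X$ is positive, $\gamma<2|r_k|$. There we have $a\le|x_k|+|r_k|$ and $\kappa\le1+8|r_k/b_k|^3$. The leg on which $k$ moves thus contributes at most

$$\Lambda_k(x_{-k},y)=3\int(1+|x_k|+|r_k|)\big(1+8|r_k/b_k|^3\big)(|r_k|-g_k/2)_+\,f(x)\,dx_k .$$

For fixed $r$ and $y_{-k}$, we have $\int(|r|-g_k/2)_+\,dy_k=2r^2$. By (1) and Hölder's inequality, index $k$ contributes at most

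$$6\,\mathbb E\Big[(1+|\varepsilon_k|+|r_k|)\big(r_k^2+8|r_k|^5/b_k^3\big)\Big]\le6\cdot5\cdot9\,b_k^2=270\,b_k^2 .$$

Since $1+8\pi+270<300$, letting $b_k\downarrow\|r_k\|_6$ proves the first claim. For Gaussian noise, $\|r_k\|_6^2=15^{1/3}\,\mathbb Er_k^2$, and the equality in (4) gives the second. □

### A.4 Dependence on Capacity

*Proof of Theorem 3.* Negating the qualities and scores and complementing the rosters preserves overlap differences. We may therefore assume $K\le n/2$. Both gains are at most $K$, so we may also assume $0<\eta\le1/6$, with $\eta=0$ following as a limit. Rescale so that $\sigma=1$.

Put $\Omega=\Sigma^{-1}$, $B=\Omega-I$ and $r=B\varepsilon$. The hypothesis says that $\mathbb Er_k^2\le\eta^2$. Together with $\Sigma_{kk}\Omega_{kk}\ge1$, it gives $\Omega_{kk}\in[1/2,2]$ and $\Sigma_{kk}\le2$. Since $B_{kl}=\mathbb E[r_k\psi_l]$, we have $|B_{kl}|\le\sqrt2\eta$.

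For a pair $(i,j)$, now let $d=q_i-q_j$ be signed, and let $e=e_i-e_j$ be the difference of the coordinate vectors. The log-likelihood ratio of the actual configuration to the exchanged one is $d(\gamma+\rho)$, where

$$\rho=r_i-r_j+\tfrac12d\,e^\top Be .$$

Put $N_k=1+|\varepsilon_k|+|r_k|/\eta$ and $N=\max\{N_i,N_j\}$. Then

$$|d|\le\gamma+2N,\qquad|\rho|\le8\eta N+\gamma/2.\tag{6}$$

Let $\omega=(1-e^{-d(\gamma+\rho)})_+$. If a quantity changes sign under the exchange, multiplying it by $\omega$ preserves its expectation given $(Y,\theta)$. To see this, represent each set $\{\pi,\pi'\}$ by its likelier member.

Fix $M\ge1$ and put $\kappa=(n/K)(\gamma/\eta)^3\,\mathbf 1\{\gamma>16\eta M\}$. It suffices to bound the expected sum over pairs of

$$J=(h_j-h_i)\,\omega\qquad\text{or}\qquad J=(h_i-h_j-\kappa d)\,\omega .$$

The first choice controls $\Gamma$. The second controls $R(A_Y)-R(A_{\rm mean})$, because $m_i\le m_j$ for those pairs. Write $w_k=\eta/(1+(g_k/\eta)^2)$ and consider three cases.

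1. Suppose $\gamma>16\eta\max\{N,M\}$. By (6), $0<\gamma+\rho<2\gamma$, so $\omega>0$ forces $d>0$. The first choice of $J$ is nonpositive. The second is at most $2\gamma/\kappa\le C(K/n)w_i$.
2. Suppose $N\le M$ and $\gamma\le16\eta M$. Then $\kappa=0$ and $\omega\le C\eta M^2$. Hence $J\le C\eta M^2\sum_{k\in\{i,j\}}h_k\mathbf 1\{g_k\le16\eta M\}$.
3. Suppose $N>M$ and $\gamma\le16\eta N$. Then $J\le C(n/K)\eta N^6$. For the index $k$ with $N_k=N$, we have $w_k\ge\eta/(257N^2)$. Hence $J\le C(n/K)N_k^8\mathbf 1\{N_k>M\}w_k$.

The variable $\xi=\varepsilon_k-\mathbb E[\varepsilon_k\mid\varepsilon_{-k}]$ has law $N(0,1/\Omega_{kk})$ and is independent of $(\theta,\pi,\varepsilon_{-k})$. Given those variables, $g_k$ is the distance from $\xi$ to a constant. Moreover $N_k\le\bar N_k+3|\xi|$, where

$$\bar N_k=1+\big|\mathbb E[\varepsilon_k\mid\varepsilon_{-k}]\big|+\big|\mathbb E[r_k\mid\varepsilon_{-k}]\big|/\eta$$

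is sub-Gaussian with absolute constants. The integral of $w_k$ over $\xi$ is $\pi\eta^2$. For a small absolute $c>0$, it follows that

$$\mathbb E\big[e^{cN_k^2}w_k\big]\le C\eta^2,\qquad\mathbb E\big[h_k\mathbf 1\{g_k\le16\eta M\}\big]\le C\eta M\,K/n .$$

The pairs are disjoint, so the three cases contribute at most

$$C\eta^2\big(K+KM^3+(n^2/K)e^{-cM^2/2}\big).$$

Taking $M$ to be a sufficiently large multiple of $\sqrt{\log(n/K)}$ completes the proof. □

## B PROOFS OF THE LOWER BOUNDS

### B.1 A Two-Type Expansion

Write an iid prior as $q_k=Q(U_k)$, with $Q$ a quantile function and $U_k$ iid uniform. Let $T$ consist of the $K$ largest $U_k$. The errors are independent with densities $f_u$, where $u=\zeta$ for odd $k$ and $u=-\zeta$ for even $k$. Assume that $u\mapsto f_u$ is continuous in $L^1$.

Let $F(y,u)$ be the density of a score of type $u$, and let $P(y,u)=\mathbb P(U>1-\alpha\mid y,u)$. Let $y_0$ be the upper $\alpha$-quantile at $u=0$. Assume that near $(y_0,0)$ the function $F$ is positive and continuous, and that $P$ is $C^1$ with $\partial_yP>0$.

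A *rule of slope $c$* has thresholds $y_\pm\to y_0$ for the two types, average selection probability $\alpha$, and $y_+-y_-=2c\zeta+o(\zeta)$. Sorting has slope zero.

More generally, consider a statistic $\Xi(y,u)$ that is $C^1$ near $(y_0,0)$ with $\partial_y\Xi>0$. The implicit function and intermediate value theorems give thresholds with a common value of $\Xi$ and average selection probability $\alpha$. Their slope is $-\partial_u\Xi/\partial_y\Xi$. Let $c^*$ be the slope for $\Xi=P$.

**Lemma 2.** *As $n\to\infty$, the overlap per candidate of the rule based on $P$ exceeds that of a rule of slope $c$ by*

$$\tfrac12F\,\partial_yP\,(c-c^*)^2\zeta^2+o(\zeta^2),$$

*where $F\,\partial_yP$ is evaluated at $(y_0,0)$.*

*Proof.* By the law of large numbers, adjusting a threshold set to size $K$ changes $o(n)$ candidates in expectation. So does replacing $T$ by $\{k:U_k>1-\alpha\}$.

Both rules have selection probability $\alpha$, so their thresholds differ by $\pm(c-c^*)\zeta+o(\zeta)$ on the two types. Let $\lambda$ be the common value of $P$ at the thresholds of the first rule. The overlap difference is the integral of $|P-\lambda|F$ over the two disagreement intervals, each with weight $1/2$. A first-order expansion of $P$ gives the formula. □

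### B.2 The Leading Constant

*Proof of Theorem 4(a).* For large $M$, let $f_u\propto e^{-V_u}$, where

$$V_u(x)=M(-x)_++x_++(x-M-u)_+ .$$

Let the quality be $M$ with probability $\alpha$ and $0$ otherwise. Put $y_0=M+1/M$, and define $\alpha$ by

$$\alpha\,\mathbb P_0(\varepsilon<1/M)=(1-\alpha)\,\mathbb P_0(\varepsilon>y_0).$$

Then $y_0$ is the upper $\alpha$-quantile at $u=0$. Near $(y_0,0)$ the odds $P/(1-P)$ are proportional to $e^{y-u}$. Hence $c^*=1$ and

$$F\,\partial_yP=\frac{a_0a_1}{a_0+a_1},\qquad a_1=\alpha f_0(1/M),\qquad a_0=(1-\alpha)f_0(y_0).$$

We have $\mathbb P_0(\varepsilon>y_0)=f_0(y_0)/2$ and $f_0(0)/M\le\mathbb P_0(\varepsilon<1/M)\le2f_0(0)/M$. As $M\to\infty$, it follows that $\alpha\to0$ and $a_0/a_1\le4e^{1/M}/M\to0$. Since $f_0(y_0)=e^{-2/M}f_0(M)$, we obtain $F\,\partial_yP/f_0(M)\to1$.

Now take $V=V_0$ in the deficit. The gap $G_{V_0}(x,V_u'(x))$ equals $|x-M|$ between $M$ and $M+u$, and vanishes almost everywhere else. Therefore

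$$\mathfrak D/n\le\tfrac12f_0(M)\zeta^2+o(\zeta^2).$$

Lemma 2 with slope zero gives $\liminf_n\Gamma/n\ge\frac12F\,\partial_yP\,\zeta^2+o(\zeta^2)$. Choose $M$ large and then $\zeta$ small. □

### B.3 Every Well-Conditioned Gaussian Design

*Proof of Theorem 4(b).* Constants may depend on $(\alpha,L)$. The argument uses only $|K-\alpha n|\le1$, so by negation we may assume $\alpha<1/2$. Put $z=\Phi^{-1}(1-\alpha)>0$.

Take the prior $N(0,v)$, with $v\le1$ chosen below. Put $t=z\sqrt v$, $H=v(vI+\Sigma)^{-1}$ and $\nu_k=H_{kk}$. Each $\nu_k$ lies in $\mathcal I=[v/(v+L),\,v/(v+1)]$. We have $m=HY$ and $\operatorname{Var}m_k=v\nu_k$, and the posterior variance of $q_k$ is $s_k^2=v(1-\nu_k)$.

**Threshold sets.** Choose $w$, $b$ and $y_0$ so that each of

$$B_p=\{k:m_k>t-ws_k\},\qquad B_m=\{k:m_k>b\},\qquad B_Y=\{k:Y_k>y_0\}$$

has expected size $\alpha n$. For each set, some standardized threshold is at least $z$ and some is at most $z$. Thus $b$ and $y_0$ are bounded, and $w$ lies between the extreme values of $z\sqrt{(1-\sqrt{\nu_k})/(1+\sqrt{\nu_k})}$. In particular,

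$$z/3\le w\le z\Big(1-\tfrac12\sqrt{v/(1+L)}\Big).$$

Write the condition for $k\in B_p$ as $(HY)_k/\nu_k>\chi(\nu_k)$, where $\chi(\nu)=\sqrt v\,(z-w\sqrt{1-\nu})/\nu$. Then

$$\chi'(\nu)=-\frac{\sqrt v}{\nu^2}\Big[z-w\sqrt{1+\nu^2/(4(1-\nu))}\Big].$$

The last square root is $1+O(v^2)$ on $\mathcal I$. We can therefore fix a small $v$ for which $\chi'\le-c$ on $\mathcal I$.

**Reduction to disagreement probabilities.** For a Gaussian vector $X$ with correlation matrix $\mathsf R$, Hermite expansion gives

$$\operatorname{Var}\sum_k\phi_k(X_k)\le\|\mathsf R\|\sum_k\operatorname{Var}\phi_k(X_k),$$

because entrywise powers of $\mathsf R$ have norm at most $\|\mathsf R\|$. The sizes of the three sets thus have variance $O(n)$. Adjusting them to size $K$, and replacing $T$ by $\{k:q_k>t\}$, changes expected overlaps by $O(\sqrt n)$.

Let $P_k=\Phi((m_k-t)/s_k)$ and $\lambda=\Phi(-w)$, so that $B_p=\{k:P_k>\lambda\}$. For $B\in\{B_Y,B_m\}$, let $\delta_k=\mathbb P(k\in B_p\triangle B)$. Since $\mathbb P(|P_k-\lambda|\le x)\le Cx$, the overlap of $B_p$ exceeds that of $B$ by

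$$\sum_k\mathbb E\big[|P_k-\lambda|\,\mathbf 1\{k\in B_p\triangle B\}\big]\ge c\sum_k\delta_k^2 .$$

It remains to show that $\sum_k\delta_k^2\ge c\,\mathfrak S$.

**Comparing half-spaces.** Consider half-spaces $\{a^\top Y>u\}$ and $\{a'^\top Y>u'\}$ with $a_k=a'_k=1$ and with bounded norms and offsets. Their symmetric difference has probability at least $c(|a-a'|+|u-u'|)$. Indeed, in a plane containing $a$ and $a'$, its area within a large fixed disc has at least this order. The density of the projection of $Y$ is bounded below on that disc.

For $B=B_Y$, this gives

$$\delta_k^2\ge c\sum_{l\ne k}H_{kl}^2+c\,(\chi(\nu_k)-y_0)^2 .$$

Let $\nu_0$ minimize $|\chi-y_0|$ on $\mathcal I$. Since $\chi'\le-c$, we obtain $\sum_k\delta_k^2\ge c\|H-\nu_0I\|_F^2$.

For $B=B_m$ and diagonal $\Sigma$, we have $\delta_k\ge c\,|t-w\sqrt{v(1-\nu_k)}-b|$. The expression inside the absolute value has derivative in $\nu_k$ bounded away from zero. The same conclusion follows for a suitable $\nu_0\in\mathcal I$.

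Finally, write $\nu_0=v/(v+\sigma^2)$ with $\sigma^2\in[1,L]$, and let $\lambda_l$ be the eigenvalues of $\Sigma$. Then

$$\|H-\nu_0I\|_F^2\ge c\sum_l(\lambda_l-\sigma^2)^2\ge c\sum_l\Big(\frac{\lambda_l}{\sigma^2}+\frac{\sigma^2}{\lambda_l}-2\Big)\ge2c\,\mathfrak S.\qquad\square$$

### B.4 The Logarithmic Factor

*Proof of Theorem 4(c).* For $\ell\ge2$, let $q=-S$, where $S\in\{0,\ell,2\ell\}$ and $\mathbb P(S=s)=\mu e^{s^2/2}$, with $\mu$ the normalizing constant. Let $f_u$ be the $N(0,1+u)$ density. Take $y_0=0$, so that

$$\alpha=\mu\sum_se^{s^2/2}\,\Phi(-s).$$

The bound $\Phi(-s)\le\varphi(s)/s$ gives $\mu/2<\alpha<\mu$. Hence $\log(1/\alpha)\sim2\ell^2$. By continuity, every sufficiently small $\alpha$ arises from some $\ell$.

The posterior weight of $S=s$ is proportional to

$$\exp\Big\{\frac{s^2}2-\frac{sy+s^2/2}{1+u}\Big\}.$$

At $(y,u)=(0,0)$ the posterior is uniform on the three values. The logarithm of the displayed weight has derivative $-s$ in $y$ and $s^2/2$ in $u$. Also $P=(\alpha/\mu)\,\mathbb P(S=0\mid y,u)$. Taking moments under the uniform posterior gives

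$$F\,\partial_yP=\alpha\varphi(0)\,\ell,\qquad c^*=\frac{\mathbb ES^2}{2\,\mathbb ES}=\frac{5\ell}6 .$$

The posterior mean is strictly increasing in $y$, so it defines a threshold rule. Its slope is

$$\frac{\operatorname{Cov}(S,S^2)}{2\operatorname{Var}S}=\ell .$$

Both this slope and the slope zero of sorting differ from $c^*$ by at least $\ell/6$. Since $A_p$ is at least as good as the rule based on $P$, Lemma 2 yields

$$\liminf_{\zeta\to0}\ \liminf_{n\to\infty}\ \frac{\min\{\Gamma,\bar\Delta\}}{\zeta^2K}\ge\frac{\varphi(0)\,\ell^3}{72}\ge c\log^{3/2}(1/\alpha).\qquad\square$$
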